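\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\boldsymbol w}
\newcommand{\x}{\boldsymbol x}
\newcommand{\z}{\boldsymbol z}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\Reg}{\mathrm{Reg}_n}
\newcommand{\step}[1]{\medskip\noindent\textsc{#1}\quad}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The Minimax Regret of $\ell_p$-Norm Multiple Kernel Learning\\ on Every Input Sequence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online regression with $\ell_p$-norm multiple kernel learning, $1\le p\le2$, for arbitrary kernels and each individual sequence of inputs. For a bounded class it is given by the fixed point of the largest information gain of a single kernel combination, up to an additive constant and a factor of order $\min(p^*,\log M)$, where $M$ is the number of kernels. One deterministic polynomial-time algorithm attains this value on all sequences, without seeing the inputs in advance. Its regret is within the same factor and a logarithm of $n$ times the fixed point of the empirical local Rademacher complexity. The fast rates known for i.i.d.\ data and uncorrelated kernels therefore need neither assumption. By a nonconstructive argument, we show that the empirical local Rademacher complexity also governs online regression in every UMD Banach space.
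\end{abstract}

\noindent\textbf{Keywords:} multiple kernel learning, online regression, local Rademacher complexity, minimax regret, information gain

\section{Introduction}

Multiple kernel learning (MKL) fits a predictor together with a combination $k_\theta=\sum_{m=1}^M\theta_mk_m$ of given kernels (Lanckriet et al., 2004). In its $\ell_p$-norm version (Kloft et al., 2011), the weights range over
\[
\Theta=\{\theta\in\R^M:\theta\ge0,\ \norm\theta_q\le1\},\qquad q=\tfrac{p}{2-p},\quad 1\le p\le2 .
\]
The union over $\Theta$ of the balls of radius $D$ in the associated reproducing kernel Hilbert spaces is the class
\begin{equation}\label{eq:class}
H_{p,D}=\Big\{x\mapsto\sum_{m=1}^M\ip{\w^{(m)},\phi_m(x)}\ \Big|\ \sum_{m=1}^M\norm{\w^{(m)}}^p\le D^p\Big\},
\end{equation}
where $\phi_m$ is the feature map of $k_m$ (Micchelli and Pontil, 2005).

Kloft and Blanchard (2011) asked how much harder it is to learn \eqref{eq:class} than to learn with one kernel, and what role $p$ plays. Their local Rademacher analysis gives fast rates that benefit from both the $\ell_p$ constraint and the decay of the kernel spectra. It requires i.i.d.\ data and uncorrelated kernels, their Assumption \textbf{(U)}. Suzuki (2011) replaced \textbf{(U)} by an incoherence condition and proved minimax optimality for kernels of equal complexity. We ask whether a learner can attain the local complexity of whatever inputs it happens to receive, and whether any learner could do better on those inputs.

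The online protocol makes this precise. In round $t=1,\dots,n$ the learner receives $x_t$, predicts $\hat y_t\in[-1,1]$, and observes $y_t\in[-1,1]$. Inputs and labels may be chosen adversarially. The regret is
\[
\Reg=\sum_{t=1}^n(\hat y_t-y_t)^2-\inf_{f\in H_{p,D}}\sum_{t=1}^n(f(x_t)-y_t)^2 .
\]
Our benchmark is the minimax regret of the input sequence itself,
\[
V(x_{1:n})=\inf_{\text{strategies}}\ \sup_{y_1,\dots,y_n}\Reg .
\]
Here the strategy may be tailored to $x_{1:n}=(x_1,\dots,x_n)$ and may use unlimited computation.

The standard efficient algorithms exploit only one of the two structures. Mirror descent uses the $\ell_p$ constraint and guarantees regret of order $\sqrt n$ (Kakade et al., 2012; Orabona et al., 2012). Foster et al.\ (2017) sharpened such bounds to the empirical \emph{global} Rademacher complexity, up to logarithms, for all UMD norms. Online ridge regression uses the spectrum and has a log-determinant regret bound, but for one fixed kernel (Vovk, 2001; Azoury and Warmuth, 2001; Gammerman et al., 2004).

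For worst-case inputs, minimax rates are known for $\ell_1$ balls (Gerchinovitz and Yu, 2014) and, through sequential complexities, for general classes (Rakhlin and Sridharan, 2014). For inputs known in advance, Bartlett et al.\ (2015) study unconstrained linear regression, and Mourtada (2023) characterizes the regret under Gaussian logarithmic loss. In statistical estimation, Zhang (2013) gave an efficient estimator over $\ell_1$ balls that is nearly minimax on every fixed design. We know of no earlier efficient online algorithm that is nearly minimax on every input sequence for some $p<2$, even in linear regression.

\paragraph{Outline of the contributions.}
\begin{itemize}
\item We give a deterministic polynomial-time algorithm whose regret is bounded by a spectral quantity $\Gamma$ of the hardest \emph{single} kernel $k_\theta$ on the observed inputs (Theorem~\ref{thm:main}).
\item We prove a matching lower bound for every input sequence (Theorem~\ref{thm:lower}). For a bounded class and fixed $p>1$, the algorithm thus has regret $O(V(x_{1:n})+1)$ on all sequences at once, uniformly in $n$, $M$ and the kernels.
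\item We show that the empirical \emph{local} Rademacher complexity is attainable online, up to one logarithm, in every UMD space (Theorem~\ref{thm:umd}).
\item For the squared loss we recover, in expectation, the excess risk rate of Kloft and Blanchard (2011), without Assumption \textbf{(U)} and without bounded kernels (Theorem~\ref{thm:excess}).
\end{itemize}

\paragraph{Notation.}
The conjugate exponent of $p$ is $p^*$, so that $q^*=p^*/2$. We put
\[
s=\min(p^*,\,2+\log M).
\]
Gram matrices are not normalized: $K_m=(k_m(x_i,x_j))_{i,j\le n}$ and $K_\theta=\sum_m\theta_mK_m$. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $\norm\cdot_F$ is the Frobenius norm. We identify a function $f$ with the vector $(f(x_t))_{t\le n}$, whose Euclidean norm is $\norm f$. Vectors in $\R^t$ are padded with zeros to lie in $\R^n$. The $\sigma_t$ are independent random signs, and $c,C$ are positive absolute constants that may change between occurrences. Strategies are deterministic and know $n$, $p$, $D$ and the kernels.

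\section{Local Rademacher Complexities and Information Gain}

The empirical local Rademacher complexity (Bartlett et al., 2005) of a symmetric convex class $F$ and its fixed point are
\[
\widehat R_r=\frac1n\,\E_\sigma\sup_{f\in F:\ \norm f^2\le nr}\ip{\sigma,f},\qquad \hat r=\max\{r\ge0:\widehat R_r\ge r\}.
\]
Since $\widehat R_r\le\sqrt r$, we have $\hat r\le1$. In the i.i.d.\ theory $\hat r$ serves as an upper bound on the excess risk. For the regret it gives a lower bound.

\begin{proposition}[Local complexity is unavoidable]\label{prop:rad}
For every input sequence, $V(x_{1:n})\ge n\hat r$.
\end{proposition}
\begin{proof}
With labels $y_t=\sigma_t$, every strategy has expected loss at least $n$. Hence
\[
V(x_{1:n})\ge\E\sup_{f\in F}\big(2\ip{\sigma,f}-\norm f^2\big)\ge2n\widehat R_{\hat r}-n\hat r\ge n\hat r .\qedhere
\]
\end{proof}

Up to a factor $2$, the quantity $\log\det(I+K)$ is the information gain of a Gram matrix $K$ (Srinivas et al., 2010). We define $\Gamma(D)$ as the solution $G>0$ of
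\begin{equation}\label{eq:gamma}
G=\max_{\theta\in\Theta}\ \log\det\Big(I+\frac{D^2}{G}K_\theta\Big),
\end{equation}
and set $\Gamma(D)=0$ if all $K_m$ vanish. The right-hand side is continuous and decreasing in $G$. So the solution is unique, and $G\ge\Gamma(D)$ holds exactly when the right-hand side is at most $G$. The definition applies equally to positive trace-class operators $K_m$.

\begin{lemma}\label{lem:gamma}
(i) For $\kappa\ge1$ we have $\Gamma(D)\le\Gamma(\kappa D)\le\kappa\Gamma(D)$.

(ii) If $\lambda_j(K_m)\le ndj^{-\alpha}$ for all $j,m$ and some $\alpha>1$, then, with $c_\alpha=\pi/\sin(\pi/\alpha)$,
\[
\Gamma(D)\le c_\alpha\,(dD^2n)^{\frac1{1+\alpha}}M^{1-\frac{2}{p(1+\alpha)}} .
\]
\end{lemma}
\begin{proof}
Part (i) follows from monotonicity and $\log\det(I+\kappa K)\le\kappa\log\det(I+K)$. For (ii) we use the subadditivity
\begin{equation}\label{eq:subadd}
\log\det(I+uK_\theta)\le\sum_m\log\det(I+u\theta_mK_m),\qquad u>0 .
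\end{equation}
Moreover $\sum_j\log(1+uj^{-\alpha})\le\int_0^\infty\log(1+ux^{-\alpha})\,dx=c_\alpha u^{1/\alpha}$, and $\sum_m\theta_m^{1/\alpha}\le M^{1-1/(q\alpha)}$. Thus $\Gamma(D)^{1+1/\alpha}\le c_\alpha M^{1-1/(q\alpha)}(dD^2n)^{1/\alpha}$. It remains to insert $1/q=2/p-1$.
\end{proof}

\section{The Regret of Multiple Kernel Learning}

Our main result holds with no assumption on the kernels or the inputs.

\begin{theorem}[Regret bound, $1\le p\le2$]\label{thm:main}
There is a deterministic polynomial-time algorithm such that, for all inputs and all labels in $[-1,1]$, its regret against $H_{p,D}$ satisfies
\[
\Reg\ \le\ 52\max\{1,\Gamma(6sD)\}\ \le\ 52+312\,s\,\Gamma(D).
\]
\end{theorem}

For the second result, recall that a Banach space $\mathcal B$ is UMD with constant $\beta$ if $\E\norm{\sum_t\epsilon_td_t}^2\le\beta^2\,\E\norm{\sum_td_t}^2$ for all finite $\mathcal B$-valued martingale difference sequences $(d_t)$ and all fixed signs $(\epsilon_t)$.

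\begin{theorem}[Regret bound, general norms]\label{thm:umd}
Let $\mathcal B$ be UMD with constant $\beta$, let $F$ be the class of linear functionals on $\mathcal B$ of norm at most one, and let $b\ge1$. There is a strategy whose regret against $F$ satisfies
\[
\Reg\le C\beta^3\log(ebn)\,(n\hat r+1)
\]
for all inputs with $\norm{x_t}\le b$ and all labels in $[-1,1]$. Here $\hat r$ is computed on the observed inputs.
\end{theorem}

\paragraph{Remark 1.}
The algorithm of Theorem~\ref{thm:main} accesses the inputs only through kernel evaluations. In round $t$ it solves $O(\log n)$ convex programs in $t$ variables. Counting arithmetic operations and evaluations of elementary functions, its running time is polynomial in $n$, $M$ and $\log(2+D^2\max_{m,t}k_m(x_t,x_t))$. Its predictions need not come from a member of $H_{p,D}$.

\paragraph{Remark 2.}
Theorem~\ref{thm:umd} covers \eqref{eq:class} for $2<p<\infty$, nested mixed norms with exponents in $(1,\infty)$, and Schatten norms with such exponents. By Proposition~\ref{prop:rad}, it is optimal on every sequence up to the factor $C\beta^3\log(ebn)$ and the additive term. We make no computational claim for it.

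\medskip
Both proofs use the following device from defensive forecasting (Vovk et al., 2005). Given a continuous $h:[-1,1]\to\R$, predict $\hat y=1$ if $h(1)\ge0$. Otherwise predict $\hat y=-1$ if $h(-1)\le0$, and otherwise predict a zero of $h$. We call this the \emph{balanced prediction} for $h$. It satisfies
\begin{equation}\label{eq:balance}
(y-\hat y)\,h(\hat y)\le0\qquad\text{for all }y\in[-1,1].
\end{equation}
Both proofs also use the identity
\begin{equation}\label{eq:identity}
(\hat y_t-y_t)^2-(f(x_t)-y_t)^2=4g_t\Delta_t-\Delta_t^2,\qquad g_t=\tfrac12(y_t-\hat y_t)\in[-1,1],\quad\Delta_t=f(x_t)-\hat y_t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We write each feature vector as a linear combination of those seen so far, plus a residual. The curvature of the loss pays for the combination, and a first-order method handles the residuals. We choose the combinations greedily and compare them with a choice made in hindsight from the hardest kernel.

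In Steps 1--5 we assume $p>1$ and $s=p^*$. We also assume that a number $G\ge\max\{1,\Gamma(2sD)\}$ is given, and prove $\Reg\le20G$. Step 6 removes these assumptions.

\step{Step 1: The algorithm.}
Put $\x_t=DG^{-1/p}(\phi_m(x_t))_{m=1}^M$. Every $f\in H_{p,D}$ then has the form $f(x_t)=\ip{\w,\x_t}$ with $\sum_m\norm{\w^{(m)}}^p\le G$. For $a\in\R^t$ define the residual $\z_t(a)=\x_t-\sum_{i\le t}a_i\x_i$. For a Hilbert space element $S$ and $v\ge0$ define
\begin{equation}\label{eq:U}
U(S,v)=\tfrac1s\big(\norm S-\sqrt{sv}\big)_+^s .
\end{equation}
Start from $S_0=0$, $Z_0=0\in\R^n$ and $v_{0,m}=0$. In round $t$, do the following.
\begin{enumerate}
\item Choose $a_t\in\R^t$ minimizing, up to an additive error $1/n$, the convex function
\begin{equation}\label{eq:greedy}
a\mapsto\norm a^2+\sum_m\Big(2s\big(v_{t-1,m}+\norm{\z_t^{(m)}(a)}^2\big)\Big)^{s/2}.
\end{equation}
Set $\z_t=\z_t(a_t)$ and $v_{t,m}=v_{t-1,m}+\norm{\z_t^{(m)}}^2$.
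\item Compute $c_t=\frac12\sum_m\big[U(S_{t-1}^{(m)}+\z_t^{(m)},v_{t,m})-U(S_{t-1}^{(m)}-\z_t^{(m)},v_{t,m})\big]$.
\item Output the balanced prediction $\hat y_t$ for
\[
h_t(u)=c_t+2\ip{a_t,Z_{t-1}}+\sum_{i<t}a_{ti}\hat y_i+(a_{tt}-1)u .
\]
\item Observe $y_t$, and set $S_t=S_{t-1}+g_t\z_t$ and $Z_t=Z_{t-1}+g_ta_t$.
\end{enumerate}
All squared feature norms here are quadratic forms in the Gram matrices. The $t$-th unit vector has residual zero, so the minimizer of \eqref{eq:greedy} lies in the unit ball. The ellipsoid method therefore finds $a_t$ in the time stated in Remark~1.

\step{Step 2: Using the curvature of the loss.}
Fix $f\in H_{p,D}$. By linearity, $f(x_t)=\ip{\w,\z_t}+\sum_{i\le t}a_{ti}f(x_i)$. Substituting $f(x_i)=\Delta_i+\hat y_i$ gives
\begin{equation}\label{eq:decomp}
\Delta_t=\ip{\w,\z_t}+\ip{a_t,\Delta}+\big(\ip{a_t,\hat y}-\hat y_t\big).
\end{equation}
By \eqref{eq:identity}, the regret against $f$ thus equals
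\[
4\ip{\w,S_n}+\big(4\ip{Z_n,\Delta}-\norm\Delta^2\big)+4\sum_tg_t\big(\ip{a_t,\hat y}-\hat y_t\big).
\]
The middle term is at most $4\norm{Z_n}^2$, and $\norm{Z_n}^2\le\sum_t(2g_t\ip{a_t,Z_{t-1}}+\norm{a_t}^2)$. Hence the regret against $f$ is at most
\begin{equation}\label{eq:reduction}
4\Big(\ip{\w,S_n}-\sum_tg_tc_t\Big)+4\sum_t\norm{a_t}^2+4\sum_tg_th_t(\hat y_t).
\end{equation}
The last sum is nonpositive by \eqref{eq:balance}.

\step{Step 3: Bounding the contribution of the residuals.}
Put $L_{t,m}=2sv_{t,m}$ and $L_m=L_{n,m}$. Lemma~\ref{lem:block} in the appendix, applied in each block, gives
\[
\ip{\w,S_n}-\sum_tg_tc_t\le2\sum_m\norm{\w^{(m)}}^p+\frac12\sum_mL_m^{s/2}.
\]
Inserting this into \eqref{eq:reduction}, we obtain
\begin{equation}\label{eq:cost}
\frac14\Reg\le2G+\sum_t\norm{a_t}^2+\frac12\sum_mL_m^{s/2}.
\end{equation}

\step{Step 4: Comparing the greedy choice with hindsight.}
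This step adapts the analysis of greedy load balancing by Awerbuch et al.\ (1995). Let $\bar a_t\in\R^t$ be arbitrary vectors, which may depend on the entire input sequence. Put
\[
\delta_{t,m}=2s\norm{\z^{(m)}_t(\bar a_t)}^2,\qquad\bar L_m=\sum_t\delta_{t,m},\qquad\psi(L)=L^{s/2}.
\]
The choice of $a_t$ implies
\[
\norm{a_t}^2+\sum_m\big[\psi(L_{t,m})-\psi(L_{t-1,m})\big]\le\frac1n+\norm{\bar a_t}^2+\sum_m\big[\psi(L_{t-1,m}+\delta_{t,m})-\psi(L_{t-1,m})\big].
\]
Since $\psi$ is convex, the increments on the right can only grow when $L_{t-1,m}$ is replaced by the larger number $L_m+\sum_{i<t}\delta_{i,m}$. After this replacement both sides telescope in $t$, and
\[
\sum_t\norm{a_t}^2+\sum_m\psi(L_m)\le1+\sum_t\norm{\bar a_t}^2+\sum_m\big[\psi(L_m+\bar L_m)-\psi(L_m)\big].
\]
Let $\tau=2/(3s)$, so that $(1-\tau)^{s/2}\ge2/3$. Convexity gives
\[
\psi(L+\bar L)\le(1-\tau)\psi\big(L/(1-\tau)\big)+\tau\psi(\bar L/\tau)\le\tfrac32\psi(L)+\psi(\bar L/\tau).
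\]
Therefore
\begin{equation}\label{eq:compete}
\sum_t\norm{a_t}^2+\frac12\sum_mL_m^{s/2}\le1+\sum_t\norm{\bar a_t}^2+\Big(\frac{3s}2\,\big\Vert(\bar L_m)_{m=1}^M\big\Vert_{s/2}\Big)^{s/2}.
\end{equation}

\step{Step 5: The hardest kernel supplies the comparison.}
Let $\theta$ maximize $\log\det(I+4s^2D^2K_\theta/G)$ over $\Theta$, and put $K=4s^2D^2K_\theta/G$. Since $G\ge\Gamma(2sD)$,
\[
\tr\big(K(I+K)^{-1}\big)\le\log\det(I+K)\le G .
\]
By Lemma~\ref{lem:chol} there is a lower triangular matrix $W$ with $W^\top W=(I+K)^{-1}$ and $\norm{I-W}_F^2\le G$. Let $\bar a_t$ be the $t$-th row of $I-W$. Then $\sum_t\norm{\bar a_t}^2\le G$ and $\z_t(\bar a_t)=\sum_iW_{ti}\x_i$, so that
\[
\bar L_m=2sD^2G^{-2/p}\tr\big(K_m(I+K)^{-1}\big).
\]
The vector $\bar L$ is a positive multiple of the gradient at $\theta$ of the function that $\theta$ maximizes. As in the theorem of Kiefer and Wolfowitz (1960), first-order optimality shows that $\theta$ also maximizes $\ip{\cdot,\bar L}$ over $\Theta$. Since $\bar L\ge0$ and $q^*=s/2$,
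\[
\norm{\bar L}_{s/2}=\ip{\theta,\bar L}=\frac{G^{1-2/p}}{2s}\tr\big(K(I+K)^{-1}\big)\le\frac{G^{2-2/p}}{2s}=\frac{G^{2/s}}{2s}.
\]
The right-hand side of \eqref{eq:compete} is thus at most $1+2G\le3G$. By \eqref{eq:cost}, $\Reg\le20G$.

\step{Step 6: Removing the assumptions.}
Run one copy of the algorithm for each $G=2^j$, $0\le j\le\lceil\log_2n\rceil$. Combine the copies by Lemma~\ref{lem:ew} with weights $2^{-j-1}$. This adds at most $8(j+1)\log2\le6\cdot2^j$ to the regret of copy $j$.

Let $G_0=\max\{1,\Gamma(2sD)\}$. If $G_0\le n$, some copy has $G_0\le2^j\le2G_0$, and $\Reg\le26\cdot2^j\le52G_0$. If $G_0>n$, then $\Reg\le4n\le52G_0$ as well.

Finally suppose $s<p^*$, which includes $p=1$. We run the algorithm for the exponent $s^*>p$, whose class contains $H_{p,D}$. Its weight vectors satisfy $\norm\theta_q\le\norm\theta_1\le M^{2/s}\le e^2$. Its value of $\Gamma(2sD)$ is therefore at most the value $\Gamma(2esD)\le\Gamma(6sD)$ for the exponent $p$. The second inequality of the theorem follows from Lemma~\ref{lem:gamma}(i).
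\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:umd}]
For $z=(z_1,\dots,z_n)\in\mathcal B^n$ write $[z]=(\E\norm{\sum_t\sigma'_tz_t}^2)^{1/2}$, with fresh random signs $\sigma'_t$. Matrices act on such tuples by $(Az)_t=\sum_iA_{ti}z_i$. We need two consequences of the UMD property (Hyt\"onen et al., 2016, Chapter 4).
\begin{itemize}
\item \emph{Stein's inequality.} For a filtration $(\mathcal F_t)$ and square-integrable $\mathcal B$-valued $z_t$, we have $\E\big[(\E(z_t|\mathcal F_t))_t\big]^2\le\beta^2\,\E[z]^2$.
\item \emph{$K$-convexity.} For a $\mathcal B$-valued function $\xi$ of $\sigma$, we have $\big[(\E\sigma_t\xi)_t\big]^2\le\beta^2\,\E\norm\xi^2$.
\end{itemize}
For $\Lambda>0$ and $x=x_{1:n}$ define
\[
B_\Lambda(x)=2\Lambda+\inf_{A\text{ lower triangular}}\Big\{4\norm A_F^2+\frac{2\beta^4}\Lambda\big[(I-A)x\big]^2\Big\}.
\]

\step{Step 1: A strategy with regret at most $B_\Lambda(x)$.}
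We use backward induction, as in the relaxation method of Rakhlin and Sridharan (2014). For $\norm{x_t}\le b$ and $\hat y_t,g_t\in[-1,1]$, regarded as free variables, put
\[
\Phi_n=\sup_{f\in F}\sum_t(4g_t\Delta_t-\Delta_t^2)-B_\Lambda(x),\qquad
\Phi_{t-1}=\sup_{x_t,\hat y_t}\tfrac12\big(\Phi_t|_{g_t=1}+\Phi_t|_{g_t=-1}\big).
\]
Each $\Phi_t$ is bounded, convex in $g_t$ and Lipschitz in $\hat y_t$. In round $t$, play the balanced prediction for $h_t=\frac12(\Phi_t|_{g_t=1}-\Phi_t|_{g_t=-1})$, viewed as a function of $\hat y_t$. By convexity and \eqref{eq:balance}, $\Phi_t\le\Phi_{t-1}+g_th_t(\hat y_t)\le\Phi_{t-1}$. Hence $\Reg-B_\Lambda(x)\le\Phi_0$.

Now $\Phi_0$ is the supremum of $\E\Phi_n$ when $g_t=\sigma_t$ and $x_t,\hat y_t$ range over functions of $\sigma_{<t}=(\sigma_1,\dots,\sigma_{t-1})$. Fix such functions. Let $\bar A=\bar A(\sigma)$, with rows $\bar a_t$, attain the infimum in $B_\Lambda(x)$. Put
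\[
a_t=\E(\bar a_t|\sigma_{<t}),\qquad z_t=x_t-\sum_{i\le t}a_{ti}x_i .
\]
Because $\bar A$ is lower triangular, $z_t=\E\big(((I-\bar A)x)_t\,|\,\sigma_{<t}\big)$. The decomposition \eqref{eq:decomp} gives
\[
\sup_{f\in F}\sum_t(4\sigma_t\Delta_t-\Delta_t^2)\le4\Big\Vert\sum_t\sigma_tz_t\Big\Vert+4\Big\Vert\sum_t\sigma_ta_t\Big\Vert^2+4\sum_t\sigma_t\big(\ip{a_t,\hat y}-\hat y_t\big).
\]
The last term has mean zero. The second has mean $4\E\sum_t\norm{a_t}^2\le4\E\norm{\bar A}_F^2$. For the first, the UMD property and Stein's inequality give
\[
\E\Big\Vert\sum_t\sigma_tz_t\Big\Vert^2\le\beta^2\,\E[z]^2\le\beta^4\,\E\big[(I-\bar A)x\big]^2 .
\]
Since $4u\le2\Lambda+2u^2/\Lambda$, we conclude that $\E\Phi_n\le0$. Thus $\Phi_0\le0$.

\step{Step 2: A matrix from the local Rademacher complexity.}
Fix $x$ and let $\rho^2=n\hat r+1$. The variable $N=\sup\{\ip{\sigma,f}:f\in F,\norm f\le\rho\}$ has $\E N\le\rho^2$. It is a seminorm of $\sigma$, so the Khintchine--Kahane inequality gives $\E N^4\le C\rho^8$. By rescaling functions of norm larger than $\rho$, we find
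\[
Y:=\sup_{f\in F}\big(2\ip{\sigma,f}-\norm f^2\big)\le2N+N^2/\rho^2,\qquad\text{so that}\quad\E Y^2\le C\rho^4 .
\]
The supremum is attained at the Euclidean projection $f_\sigma$ of $\sigma$ onto $F$, viewed as a compact convex subset of $\R^n$. Put $\xi=\sum_t(\sigma_t-f_\sigma(x_t))x_t$. The optimality condition for the projection gives
\[
\norm\xi=\sup_{f\in F}\ip{\sigma-f_\sigma,f}=\ip{\sigma-f_\sigma,f_\sigma},\qquad\text{hence}\quad Y=\norm{f_\sigma}^2+2\norm\xi .
\]
Let $A_0$ be the matrix with rows $\E\sigma_tf_\sigma$. Then $\E\sigma_t\xi=((I-A_0)x)_t$. By Bessel's inequality and $K$-convexity,
\[
\norm{A_0}_F^2\le\E Y\le C\rho^2,\qquad\big[(I-A_0)x\big]\le C\beta\rho^2 .
\]

\step{Step 3: Making the matrix triangular.}
Let $\Pi$ project onto the span of the right singular vectors of $I-A_0$ with singular value below $1/2$. Each such vector $u$ has $\norm{A_0u}\ge1/2$, so $\Pi$ has rank at most $4\norm{A_0}_F^2$. Apply Lemma~\ref{lem:chol} to $K=((ebn)^2-1)\Pi$. This gives a lower triangular $W$ with
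\[
\norm{I-W}_F^2\le C\rho^2\log(ebn),\qquad W^\top W\preceq4(I-A_0)^\top(I-A_0)+(ebn)^{-2}I .
\]
Define $[\,\cdot\,]_\gamma$ like $[\,\cdot\,]$, with standard Gaussians in place of signs. In every Banach space, $c[z]\le[z]_\gamma\le C\sqrt{\log(en)}\,[z]$. The mean of a convex function of a centered Gaussian vector is monotone in the covariance. Hence
\[
c[Wx]\le[Wx]_\gamma\le2[(I-A_0)x]_\gamma+(ebn)^{-1}[x]_\gamma\le C\beta\rho^2\sqrt{\log(en)} .
\]
Let $\Lambda_j=2^j\beta^3\sqrt{\log(en)}$. If $\rho^2\le2^j\le2\rho^2$, the choice $A=I-W$ shows that $B_{\Lambda_j}(x)\le C\beta^3\rho^2\log(ebn)$. Such a $j$ exists in the range $0\le j\le\lceil\log_2(n+1)\rceil$. Combining the corresponding strategies by Lemma~\ref{lem:ew}, with weights $2^{-j-1}$, adds at most $12\rho^2$.
\end{proof}

\section{Lower Bound}

We now show that $\Gamma(D)$ is also a lower bound, for the given kernels and inputs. Let
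\[
b=\max\big\{1,\ \sup\{|f(x_t)|:f\in H_{p,D},\ t\le n\}\big\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
For all kernels, all $p\in[1,2]$ and every input sequence,
\[
V(x_{1:n})\ge\frac{c\,\Gamma(D)}{\log(eb)} .
\]
Moreover, $\Gamma(D)\le1+C\log(ebn)\,n\hat r$.
\end{theorem}

The proof combines random labels with the classical mutual information bound on the regret. For Gaussian logarithmic loss, an analogous pair of terms appears in Mourtada (2023).

\begin{proof}
We may assume $\Gamma=\Gamma(D)>0$. Let $\theta$ attain the maximum in \eqref{eq:gamma}. Let $u_j$ be orthonormal eigenvectors for the positive eigenvalues of $K_\theta$, and put $\mu_j=D^2\lambda_j(K_\theta)/\Gamma$. Then $\sum_j\log(1+\mu_j)=\Gamma$, and $H_{p,D}$ contains every vector
\begin{equation}\label{eq:ellipsoid}
f=\sum_j\eta_ju_j\qquad\text{with}\qquad\sum_j\eta_j^2/\mu_j\le\Gamma .
\end{equation}
Put $\nu=\sum_j\min(1,\mu_j)$, and let $k$ be the number of indices with $\mu_j\ge1$. We have
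\begin{equation}\label{eq:split}
k\le\nu\le\Gamma/\log2,\qquad\Gamma\le\nu+\sum_{j\le k}\log\mu_j .
\end{equation}

\step{Step 1: The truncated spectrum.}
Let $Q=\sum_j\min(1,\mu_j)u_ju_j^\top$ and $N=\sigma^\top Q\sigma$. Then $\E N=\nu$ and $\E N^2\le3\nu^2$, so H\"older's inequality gives $\E\sqrt N\ge\sqrt{\nu/3}$. Consider $f=\frac12\sqrt{\nu/N}\,Q\sigma$, with $f=0$ if $N=0$. Its coefficients satisfy $\sum_j\eta_j^2/\mu_j\le\nu/4\le\Gamma$. Moreover $\norm f^2\le\nu/4$ and $\E\ip{\sigma,f}=\frac12\E\sqrt{\nu N}\ge\nu/4$. Thus $\widehat R_r\ge r$ at $r=\nu/(4n)$, and Proposition~\ref{prop:rad} gives
\begin{equation}\label{eq:nu}
\nu\le4n\hat r\le4V(x_{1:n}).
\end{equation}
If $\Gamma\ge1$, then $\mu_j\le D^2\lambda_1(K_\theta)\le nb^2$. The second claim now follows from \eqref{eq:split} and \eqref{eq:nu}.

\step{Step 2: The large eigenvalues.}
Draw $\eta_1,\dots,\eta_k$ independently, with $\eta_j$ uniform on $[-\sqrt{\mu_j}/(4b),\sqrt{\mu_j}/(4b)]$, and let $f=\sum_{j\le k}\eta_ju_j$. Since $k/4\le\Gamma$, the vector $2bf$ satisfies \eqref{eq:ellipsoid}. Hence $f\in H_{p,D}$ and $|f(x_t)|\le1/2$.

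Given $f$, draw independent labels $y_t\in\{-1,1\}$ with means $f(x_t)$. Put $\bar f_t=\E(f(x_t)|y_{<t})$. Every strategy has expected regret at least
\[
\sum_t\E(\hat y_t-f(x_t))^2\ge\sum_t\E(\bar f_t-f(x_t))^2 .
\]
The Kullback--Leibler divergence between signs with means $u$ and $u'$ is at most $(u-u')^2/(1-u'^2)$. By the chain rule, the mutual information therefore satisfies $I(\eta;y)\le\frac43V(x_{1:n})$.

On the other hand, $\E(\ip{y,u_j}-\eta_j)^2\le1$. So the differential entropy of $\eta_j$ given $y$ is at most $\frac12\log(2\pi e)$, and
\[
I(\eta;y)\ge\frac12\sum_{j\le k}\log\frac{\mu_j}{8\pi eb^2}.
\]
By \eqref{eq:split}, we obtain $\Gamma\le\nu\big(1+\log(8\pi eb^2)\big)+\frac83V(x_{1:n})$. The first claim follows from \eqref{eq:nu}.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together answer the question of the introduction.

\begin{corollary}[Optimality on every sequence]\label{cor:opt}
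The algorithm of Theorem~\ref{thm:main} satisfies, for all inputs and labels,
\[
\Reg\le52+Cs\log(eb)\,V(x_{1:n})\qquad\text{and}\qquad\Reg\le Cs\big(1+\log(ebn)\,n\hat r\big).
\]
If the class is bounded by one on the inputs, then $c\,\Gamma(D)\le V(x_{1:n})\le52+312\,s\,\Gamma(D)$.
\end{corollary}

The factor $\log n$ in the second bound, and in Theorem~\ref{thm:umd}, cannot be removed. For the single kernel $k_1\equiv1$ and $D=1$ we have $n\hat r\le1$, whereas Theorem~\ref{thm:lower} gives $V(x_{1:n})\ge c\log n$.

\section{Excess Risk Bounds}

Let now $(x_t,y_t)$ be i.i.d.\ copies of a pair $(x,y)$ with $|y|\le1$ and $\E k_m(x,x)<\infty$ for all $m$. Let $J_m$ be the integral operator of $k_m$ with respect to the law $P$ of $x$, and let $J_\theta=\sum_m\theta_mJ_m$. Define $\Gamma_P$ by \eqref{eq:gamma} with $nJ_\theta$ in place of $K_\theta$.

Let $\hat f_t(x)$ be the prediction that the algorithm of Theorem~\ref{thm:main} would make in round $t$ on input $x$, and let $\hat f=\frac1n\sum_t\hat f_t$. This estimator uses no information about $P$ or the spectra.

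\begin{theorem}\label{thm:excess}
The expected excess risk $\mathcal E=\E(\hat f(x)-y)^2-\inf_{f\in H_{p,D}}\E(f(x)-y)^2$ satisfies
\[
\mathcal E\le C\,\frac{\Gamma_P(9sD)+M}{n}.
\]
In particular, if $\lambda_j(J_m)\le dj^{-\alpha}$ for all $j,m$ and some $\alpha>1$, then
\begin{equation}\label{eq:rate}
\mathcal E\le Cc_\alpha\,(ds^2D^2)^{\frac1{1+\alpha}}M^{1-\frac2{p(1+\alpha)}}\,n^{-\frac\alpha{1+\alpha}}+\frac{CM}n .
\end{equation}
\end{theorem}
\begin{proof}
The loss is convex and $\hat f_t$ is independent of $(x_t,y_t)$. Hence $n\mathcal E\le\E\Reg\le52(1+\E\Gamma(6sD))$.

For a kernel with Gram matrix $K$ and integral operator $J$, expand $\det(I+uK)$ into principal minors. By Fredholm's formula, a principal minor of $K$ of order $j$ has mean $j!\,e_j$, where $e_j$ is the $j$-th elementary symmetric function of the eigenvalues of $J$. Since $\binom njj!\le n^j$, we get $\E\det(I+uK)\le\det(I+unJ)$.

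For $q<\infty$, round each $\theta_m^q$ up to a multiple of $1/M$. This shows that every $\theta\in\Theta$ is dominated by one of at most $\binom{3M}M\le e^{2M}$ vectors in $2\Theta$. For $q=\infty$ one vector suffices. Bounding the maximum of the determinants by their sum and using Jensen's inequality,
\[
\E\max_{\theta\in\Theta}\log\det(I+uK_\theta)\le2M+\max_{\theta\in\Theta}\log\det(I+2unJ_\theta).
\]
For any $G>0$ we have $\Gamma(6sD)\le G+\max_\theta\log\det(I+36s^2D^2K_\theta/G)$. Letting $G$ decrease to $\Gamma_P(9sD)$ gives $\E\Gamma(6sD)\le2\Gamma_P(9sD)+2M$. Finally, \eqref{eq:rate} follows from Lemma~\ref{lem:gamma}(ii).
\end{proof}

The first term of \eqref{eq:rate} is the rate of Kloft and Blanchard (2011), including its dependence on $p^*$. It dominates the second when $M^{1/p}\le sD\sqrt{dn}$, which is the range where their local bound improves on the global one. Their theorem concerns empirical risk minimization, allows other losses and holds with high probability. Theorem~\ref{thm:excess} is restricted to the squared loss and to expectations, but it allows correlated and unbounded kernels.

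\section{Discussion}

We compare Theorem~\ref{thm:main} with earlier regret bounds, return to Assumption \textbf{(U)}, and examine the dependence on $p$.

\subsection{Global vs.\ Local Regret Bounds}\label{sec:comp}

For kernels bounded by one, mirror descent guarantees regret of order $DM^{1/p^*}\sqrt{sn}$. Online ridge regression with the sum kernel competes with the larger class $H_{2,D}$. Under the decay condition of Lemma~\ref{lem:gamma}(ii), and for fixed $p>1$, its guarantee is worse than ours by a factor of order $M^{(2/p-1)/(1+\alpha)}$.

Our bound can improve on both guarantees at once by a power of $n$. Consider the threshold features
\begin{equation}\label{eq:thresholds}
\phi_m(x)=\operatorname{sign}(x-m+\tfrac12),\qquad x,m\in\{1,\dots,M\}.
\end{equation}
Sort any $n$ inputs and cut them into $h\le n$ consecutive blocks of size at most $2n/h$. Each $\phi_m$ is constant on all blocks but at most one. It is therefore within squared distance $2n/h$ of a fixed $h$-dimensional space, and $\sum_{j>h}\lambda_j(K_\theta)\le2n\norm\theta_1/h$. It follows that $\lambda_j(K_\theta)\le Cn\norm\theta_1j^{-2}$. As in Lemma~\ref{lem:gamma}, on every input sequence
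\begin{equation}\label{eq:thrgamma}
\Gamma(D)\le C\big(D^2n\max_{\theta\in\Theta}\norm\theta_1\big)^{1/3}.
\end{equation}
For $p=1$, $D=1$ and $M=n$, our regret is thus $O(n^{1/3}\log^{2/3}n)$. The mirror descent guarantee is $O(\sqrt{n\log n})$. The guarantee for the sum kernel is of order $n$ on the inputs $1,\dots,n$, because all its eigenvalues are then bounded below by a constant.

\subsection{Discussion of Assumption (U)}

Kloft and Blanchard (2011) used Assumption \textbf{(U)} to diagonalize the variance constraint block by block, and asked whether uncorrelated kernels are a worst case. Our proof needs no common basis. The single matrix $W$ of Step 5 reduces all blocks at once, and the optimality of $\theta$ controls what remains of each.

For the quantity $\Gamma$, which governs the regret, their question has a positive answer. The right-hand side of \eqref{eq:subadd} depends only on the individual spectra, and equality holds when the Gram matrices have orthogonal ranges. The algorithm also benefits from correlation without being told of it. For instance, if all kernels coincide, then $\Gamma(D)$ is that of one kernel with radius $DM^{1/p^*}$.

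\subsection{The Impact of the Norm Parameter $p$}

Theorem~\ref{thm:main} charges the learner for the hardest single kernel with its radius enlarged by a factor of order $s$. This enlargement is necessary.

\begin{proposition}
Let $p\in[1,2]$, $M\ge2$ and $n=\lfloor\min(p^*,\log_2M)\rfloor$, so that $n$ is of order $s$. There are $M$ kernels with the following property. If a strategy guarantees $\Reg\le C_0\max\{1,\Gamma(\kappa)\}$ against $H_{p,1}$ on all sequences, and $n>C_0$, then $\kappa\ge c\,C_0^{-3/2}\,n$.
\end{proposition}
\begin{proof}
Use the first $2^n$ features in \eqref{eq:thresholds} and set the other kernels to zero. The weights of the nonzero kernels sum to at most $2^{2n/p^*}\le4$. By \eqref{eq:thrgamma}, $\Gamma(\kappa)\le C(\kappa^2n)^{1/3}$.

In each round, the adversary presents an input that halves the set of thresholds consistent with the past. It then chooses $y_t\in\{-1,1\}$ with $|y_t-\hat y_t|\ge1$. One threshold has loss zero at the end, so $\Reg\ge n$. Hence $n\le C_0C(\kappa^2n)^{1/3}$.
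\end{proof}

\section{Conclusion}

On every input sequence, the minimax regret of a bounded $\ell_p$-norm MKL class is that of its hardest kernel combination, up to an additive constant and a factor of order $\min(p^*,\log M)$. One polynomial-time algorithm attains it on all sequences. Up to a further logarithm this regret is given by the empirical local Rademacher complexity, and the latter description holds for all UMD norms.

Two questions remain. We do not know the best factor in the comparison with $V(x_{1:n})$ in Corollary~\ref{cor:opt}; in particular, for $p=1$ our bounds differ by $\log M$. We also do not know whether Theorem~\ref{thm:umd} has an efficient version for matrix norms.

\appendix
\section{Lemmata and Proofs}

The first lemma is a pathwise martingale moment inequality, in the spirit of Foster et al.\ (2017).

\begin{lemma}\label{lem:block}
Let $2\le s<\infty$ and $p=s^*$. Let $z_1,\dots,z_n$ lie in a Hilbert space and let $g_t\in[-1,1]$. Put $S_t=\sum_{i\le t}g_iz_i$ and $v_t=\sum_{i\le t}\norm{z_i}^2$. With $U$ as in \eqref{eq:U}, put $c_t=\frac12[U(S_{t-1}+z_t,v_t)-U(S_{t-1}-z_t,v_t)]$. Then, for every $w$,
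\[
\ip{w,S_n}-\sum_tg_tc_t\le2\norm w^p+\tfrac12(2sv_n)^{s/2}.
\]
\end{lemma}
\begin{proof}
We use the two-point inequality
\begin{equation}\label{eq:twopoint}
\tfrac12\norm{a+z}^s+\tfrac12\norm{a-z}^s\le\big(\norm a^2+(s-1)\norm z^2\big)^{s/2}.
\end{equation}
For scalars it is due to Bonami (1970). The Hilbert case follows because, for given norms, the left-hand side is an even convex function of $\ip{a,z}$ and so is largest for collinear vectors.

Let $\bar U_t=\frac12[U(S_{t-1}+z_t,v_t)+U(S_{t-1}-z_t,v_t)]$. By convexity in $g_t$, we have $U(S_t,v_t)\le\bar U_t+g_tc_t$. We claim that
\begin{equation}\label{eq:drift}
\bar U_t\le U(S_{t-1},v_{t-1})+\tfrac s2(2sv_n)^{s/2-1}\norm{z_t}^2 .
\end{equation}
We may assume $z_t\ne0$. Put
\[
u=(\norm{S_{t-1}}-\sqrt{sv_t})_+,\qquad u'=(\norm{S_{t-1}}-\sqrt{sv_{t-1}})_+\ge u .
\]
The function $sU(\cdot,v_t)$ is the $s$-th power of the distance to the centered ball of radius $\sqrt{sv_t}$. Apply \eqref{eq:twopoint} with $a$ equal to $S_{t-1}$ minus its projection onto this ball. This gives $s\bar U_t\le(u^2+s\norm{z_t}^2)^{s/2}$.

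If $u\ge\sqrt{sv_t}$, then $u'-u=\sqrt s(\sqrt{v_t}-\sqrt{v_{t-1}})\ge\sqrt s\,\norm{z_t}^2/(2\sqrt{v_t})$. Hence $u'^2\ge u^2+s\norm{z_t}^2$, and $\bar U_t\le U(S_{t-1},v_{t-1})$. If $u<\sqrt{sv_t}$, then $u^2+s\norm{z_t}^2\le2sv_n$. The mean value theorem then gives $\bar U_t\le u^s/s+\frac s2(2sv_n)^{s/2-1}\norm{z_t}^2$. This proves \eqref{eq:drift} in both cases.

Summing over $t$ yields $U(S_n,v_n)\le\sum_tg_tc_t+\frac14(2sv_n)^{s/2}$. Two applications of Young's inequality give
\[
\ip{w,S_n}\le\norm w\big(\norm{S_n}-\sqrt{sv_n}\big)_++\norm w\sqrt{sv_n}\le\tfrac2p\norm w^p+U(S_n,v_n)+\tfrac1s(sv_n)^{s/2}.
\]
The last term is at most $\frac14(2sv_n)^{s/2}$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:chol}
For every positive semidefinite $K\in\R^{n\times n}$ there is a lower triangular $W$ with $W^\top W=(I+K)^{-1}$ and $\norm{I-W}_F^2\le\log\det(I+K)$.
\end{lemma}
\begin{proof}
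Let $I+K=LL^\top$ be the Cholesky factorization and let $W=L^{-1}$. Then $W_{tt}>0$ and $\tr(W^\top W)\le n$. Hence
\[
\norm{I-W}_F^2\le2\sum_t(1-W_{tt})\le-2\sum_t\log W_{tt}=\log\det(I+K).\qedhere
\]
\end{proof}

The last lemma is the standard guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

\begin{lemma}\label{lem:ew}
Let finitely many strategies predict in $[-1,1]$, and let $\pi_j>0$ with $\sum_j\pi_j\le1$. There is a strategy whose total squared loss exceeds that of strategy $j$ by at most $8\log(1/\pi_j)$, for every $j$.
\end{lemma}
\begin{proof}
Average the predictions with weights proportional to $\pi_je^{-\ell_j/8}$, where $\ell_j$ is the loss of strategy $j$ so far. The map $u\mapsto e^{-(u-y)^2/8}$ is concave on $[-1,1]$. So $\sum_j\pi_je^{-\ell_j/8}$ is multiplied in round $t$ by at most $e^{-(\hat y_t-y_t)^2/8}$. Taking logarithms after round $n$ gives the claim.
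\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

B.~Awerbuch, Y.~Azar, E.~F. Grove, M.-Y. Kao, P.~Krishnan, and J.~S. Vitter. Load balancing in the $L_p$ norm. In \emph{FOCS}, 1995.

K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33, 2005.

P.~L. Bartlett, W.~M. Koolen, A.~Malek, E.~Takimoto, and M.~K. Warmuth. Minimax fixed-design linear regression. In \emph{COLT}, 2015.

A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20, 1970.

N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

D.~J. Foster, A.~Rakhlin, and K.~Sridharan. ZigZag: A new approach to adaptive online learning. In \emph{COLT}, 2017.

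A.~Gammerman, Y.~Kalnishkan, and V.~Vovk. On-line prediction with kernels and the complexity approximation principle. In \emph{UAI}, 2004.

S.~Gerchinovitz and J.~Y. Yu. Adaptive and optimal online linear regression on $\ell^1$-balls. \emph{Theoretical Computer Science}, 519, 2014.

T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis. \emph{Analysis in Banach Spaces, Volume I}. Springer, 2016.

S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari. Regularization techniques for learning with matrices. \emph{JMLR}, 13, 2012.

J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.

M.~Kloft and G.~Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790, 2011.

M.~Kloft, U.~Brefeld, S.~Sonnenburg, and A.~Zien. $\ell_p$-norm multiple kernel learning. \emph{JMLR}, 12, 2011.

G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El Ghaoui, and M.~I. Jordan. Learning the kernel matrix with semidefinite programming. \emph{JMLR}, 5, 2004.

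C.~A. Micchelli and M.~Pontil. Learning the kernel function via regularization. \emph{JMLR}, 6, 2005.

J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

F.~Orabona, L.~Jie, and B.~Caputo. Multi kernel learning with online-batch optimization. \emph{JMLR}, 13, 2012.

A.~Rakhlin and K.~Sridharan. Online nonparametric regression. In \emph{COLT}, 2014.

N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010.

T.~Suzuki. Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies. arXiv:1111.3781, 2011.

V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.

V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

L.~Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Annals of Statistics}, 41, 2013.

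\endgroup
\end{document}
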